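# Beyond the Gilbert–Varshamov condition for ramp secret sharing based on quantum stabilizer codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve the exponent in Matsumoto's Gilbert–Varshamov-type existential condition for sharing classical secrets by quantum stabilizer codes. For every prime power $q$ and every secret rate $0<R<1$, we realize an open set of unbalanced privacy and reconstruction thresholds that lies outside that condition, outside its extension to randomized encoding, and outside the Gilbert–Varshamov condition for classical shares. Our schemes have deterministic encoding and no error. For example, with 1-qubit shares, any 5% of the participants forbidden and any 82% qualified, the guaranteed asymptotic rate rises from 0.035 to 0.073. We also strengthen the earlier asymptotic theorems at all their parameters by a non-stabilizer preprocessing. It keeps their exact thresholds and adds asymptotically optimal thresholds that hold with exponentially small error for non-adaptively chosen sets. In particular, for large $n$, an $n$-bit secret can be shared by $n$ qubits so that 18.9% of the participants learn nothing and any fixed fraction below 50% learns exponentially little.

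## 1 Introduction

In secret sharing [20], a dealer gives one *share* to each of $n$ participants. *Qualified* sets of participants can recover the secret, and *forbidden* sets learn nothing about it. A *ramp* scheme also allows *intermediate* sets, and in return the secret can be much longer than a share. Gottesman [9] showed by superdense coding that quantum shares can be smaller than classical ones even when the secret is classical.

Matsumoto [15] determined the access structures of such schemes built from stabilizer codes and derived a Gilbert–Varshamov (GV) condition for their existence. In [16] he extended both results to randomized encoding. For a prime power $q$, put $h_q(x)=-x\log_qx-(1-x)\log_q(1-x)$ and

$$H(x)=h_q(x)+x\log_q(q-1),\qquad G(x)=h_q(x)+x\log_q(q^2-1).$$

Suppose that each share is one $q$-dimensional qudit, the secret has $nR$ symbols, and the encoder uses $nS$ random symbols. We want any $n\epsilon_t$ participants to be forbidden and any $n(1-\epsilon_r)$ to be qualified. By [15, Theorem 26] for $S=0$, and by [16, Theorem 16] in general, this is possible for large $n$ if $\epsilon_t,\epsilon_r<1/2$ and

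$$G(\epsilon_t)<1+S,\qquad G(\epsilon_r)<1-R-S. \tag{1}$$

For $q=2$ and $S=0$ the first inequality gives the well-known figure of roughly 19%. A second sufficient condition comes from random nested linear codes, used either as classical schemes [5] or as CSS codes [14, Corollary 3]:

$$H(\epsilon_t)+H(\epsilon_r)<1-R. \tag{2}$$

Refinements of the quantum GV bound, from Feng and Ma [8] to the factor $\Theta(n)$ of Yuan and Zhu [21], leave its exponent unchanged. Algebraic geometry codes can do better when $q$ is large [5]. For qubits, we know of no earlier asymptotic condition that goes beyond (1) and (2).

Our main result, Theorem 6, contains both (1) and (2). For every $q$ and every $0<R<1$, it covers an open set of thresholds that neither of them covers. The gain occurs when $\epsilon_t$ and $\epsilon_r$ are suitably unbalanced, and there is none when they are equal. After fixing notations in Sect. 2, we prove a finite-length condition in Sect. 3, and we derive its asymptotic form and compare it with (1) and (2) in Sect. 4. In Sect. 5 we strengthen the conclusion drawn from (1) for all its parameters, and also for $R=1$: a modified encoding makes the intermediate sets almost forbidden or almost qualified, except in a range of sizes of asymptotically optimal width. Section 6 concludes the paper.

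## 2 Notations

Let $\mathbf F_q$ have characteristic $p$. We write $\langle\cdot,\cdot\rangle$ and $\perp$ for the Euclidean inner product and dual. The symplectic inner product of $(\mathbf x|\mathbf z)$ and $(\mathbf x'|\mathbf z')\in\mathbf F_q^{2n}$ is $\langle\mathbf x,\mathbf z'\rangle-\langle\mathbf x',\mathbf z\rangle$, and $\perp s$ denotes the corresponding dual. The weight $\mathrm{swt}(\mathbf x|\mathbf z)$ is the number of $i$ with $(x_i,z_i)\ne(0,0)$. For $V_2\subset V_1$, let $d_s(V_1,V_2)$ be the least weight in $V_1\setminus V_2$. For $A\subseteq\{1,\dots,n\}$, let $\overline A$ be its complement and $\mathbf F_q^A\subseteq\mathbf F_q^{2n}$ the space of vectors supported on $A$.

A scheme assigns an $n$-qudit density matrix $\rho(\mathbf m)$ to each secret $\mathbf m\in\mathbf F_q^k$. Its reduction to $A$ is denoted by $\rho_A(\mathbf m)$.

**Definition 1** A set $A$ is *$\zeta$-forbidden* if $\|\rho_A(\mathbf m)-\rho_A(\mathbf m')\|_1\le\zeta$ for all $\mathbf m,\mathbf m'$. It is *$\zeta$-qualified* if some measurement on $A$ returns the secret with probability at least $1-\zeta$ for every secret. For $\zeta=0$ we say *forbidden* and *qualified*, which agrees with [15,16].

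Positive $\zeta$ occurs only in Sect. 5. Note that $A$ is fixed before any share is measured.

An *$(n,k,s)$-pair*, where $k\ge1$, consists of linear spaces $C_{\rm S}\subset C_{\rm R}\subseteq C_{\rm R}^{\perp s}\subseteq\mathbf F_q^{2n}$ with $\dim C_{\rm S}=n-k-s$ and $\dim C_{\rm R}=n-s$. Put

$$d_t=d_s(C_{\rm R},C_{\rm S}),\qquad d_r=d_s(C_{\rm S}^{\perp s},C_{\rm R}^{\perp s}).$$

**Proposition 2** ([15, Theorem 8 and Sect. 5.1], [16, Theorem 6 and Remark 14]) *An $(n,k,s)$-pair defines a stabilizer-based scheme for secrets in $\mathbf F_q^k$ whose encoder uses $s$ random symbols. Every $A$ with $|A|<d_t$ is forbidden, and every $A$ with $|\overline A|<d_r$ is qualified.*

For $s=0$ the encoding is deterministic, and the pair is the pair $C\subset C_{\max}$ of [15].

For $0\le\epsilon\le1-1/q$ we use the standard bounds $q^{nH(\epsilon)}$ and $q^{nG(\epsilon)}$ on the numbers of vectors of weight at most $n\epsilon$ in $\mathbf F_q^n$ and in $\mathbf F_q^{2n}$, respectively.

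## 3 Existential condition for finite length

The proofs of (1) follow [4] in choosing a pair uniformly at random. We instead keep a large subspace of vectors $(\mathbf 0|\mathbf z)$ inside $C_{\rm S}$. Many low-weight vectors with the same $\mathbf x$ can then be excluded together. Define

$$B_i(\delta)=q^i\sum_{j=0}^{\delta-1-i}\binom{n-i}{j}(q-1)^j,\qquad N_0(\delta)=\sum_{i=1}^{\delta-1}\binom ni(q-1)^i,$$

$$N(\delta,c)=\sum_{i=1}^{\delta-1}\binom ni(q-1)^i\min\{q^c,B_i(\delta)\}.$$

If $\mathbf x$ has Hamming weight $i$, then $B_i(\delta)$ counts the $\mathbf z$ with $\mathrm{swt}(\mathbf x|\mathbf z)<\delta$. The truncation at $q^c$ is the source of our gain.

**Theorem 3** *Let $k,\delta_t,\delta_r\in\{1,\dots,n\}$, $s\ge0$ and $0\le a\le n-k-s$ be integers. If*

$$\frac{N_0(\delta_t)}{q^{a+s}}+\frac{N(\delta_t,a+s)}{q^{n+s}}+\frac{N(\delta_r,a)}{q^{n-k-s}}<1 \tag{3}$$

*or*

$$\frac{N_0(\delta_r)}{q^{a}}+\frac{N(\delta_t,a+k+s)}{q^{n+s}}+\frac{N(\delta_r,a)}{q^{n-k-s}}<1, \tag{4}$$

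*then there is an $(n,k,s)$-pair with $d_t\ge\delta_t$ and $d_r\ge\delta_r$.*

We describe the construction and give an example before the proof. Let $E_i\subseteq\mathbf F_q^n$ be spanned by the first $i$ unit vectors. Put

$$V_{\rm S}=E_a\times E_{a+k+s}^\perp,\qquad V_{\rm R}=\begin{cases}E_a\times E_{a+s}^\perp&\text{for (3)},\\ E_{a+k}\times E_{a+k+s}^\perp&\text{for (4)}.\end{cases}$$

Since $(U_1\times U_2)^{\perp s}=U_2^\perp\times U_1^\perp$, both choices give an $(n,k,s)$-pair. Choose an invertible matrix $M$ and a symmetric matrix $\Gamma$, both $n\times n$, uniformly and independently. The map

$$g(\mathbf x|\mathbf z)=(M\mathbf x\,|\,M^{-T}\mathbf z+\Gamma M\mathbf x)$$

preserves the symplectic inner product, so $C_{\rm S}=gV_{\rm S}$ and $C_{\rm R}=gV_{\rm R}$ form an $(n,k,s)$-pair. The matrix $\Gamma$ plays the same role as in graph codes [19], and $\Gamma=0$ would give the random CSS codes behind (2).

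**Example 4** Let $q=n=k=2$ and $a=s=0$, and take the second choice of $V_{\rm R}$. For $M=I$ and $\Gamma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, we get $C_{\rm S}=\{\mathbf 0\}$, and $C_{\rm R}$ is spanned by $(1,0|0,1)$ and $(0,1|1,0)$. Thus $d_t=2$. Up to a Hadamard gate on one share, this is superdense coding.

**Lemma 5** *Let $V=U_1\times U_2$ with $\dim U_2=n-c$.*

1. *The probability that $gV$ contains a nonzero $(\mathbf 0|\mathbf z)$ of weight less than $\delta$ is at most $q^{-c}N_0(\delta)$.*
2. *The probability that $gV$ contains some $(\mathbf x|\mathbf z)$ of weight less than $\delta$ with $\mathbf x\neq\mathbf 0$ is at most $q^{\dim V-2n}N(\delta,c)$.*

**Proof** We have

$$gV=\{(\mathbf x|\mathbf z):\mathbf x\in MU_1,\ \mathbf z-\Gamma\mathbf x\in M^{-T}U_2\}.$$

A fixed nonzero vector lies in a uniformly random $u$-dimensional subspace with probability $(q^u-1)/(q^n-1)\le q^{u-n}$. Applied to $M^{-T}U_2$, this proves the first claim.

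Fix $\mathbf x\neq\mathbf 0$ of weight $i$, say with $x_l\ne0$. The linear map $\Gamma\mapsto\Gamma\mathbf x$ is onto $\mathbf F_q^n$, already on the symmetric matrices supported on the $l$th row and column. Hence $\Gamma\mathbf x$ is uniform and independent of $M$.

Condition on any $M$ with $\mathbf x\in MU_1$. Each $(\mathbf x|\mathbf z)$ then lies in $gV$ with probability $q^{-c}$. So one of weight less than $\delta$ does so with probability at most $\min\{1,q^{-c}B_i(\delta)\}$. The unconditional probability is therefore at most

$$q^{\dim U_1-n}\,q^{-c}\min\{q^c,B_i(\delta)\}=q^{\dim V-2n}\min\{q^c,B_i(\delta)\}.$$

Summation over $\mathbf x$ proves the second claim. □

**Proof** (Theorem 3) The map $g$ preserves the property $\mathbf x\ne\mathbf 0$. In both cases $V_{\rm S}^{\perp s}=E_{a+k+s}\times E_a^\perp$, which has dimension $n+k+s$.

For the first choice of $V_{\rm R}$, Lemma 5 with $V=V_{\rm R}$ and $c=a+s$ bounds $\Pr[d_t<\delta_t]$ by the first two terms of (3). Since $V_{\rm R}^{\perp s}=E_{a+s}\times E_a^\perp$, every vector in $V_{\rm S}^{\perp s}\setminus V_{\rm R}^{\perp s}$ has $\mathbf x\ne\mathbf 0$. So the second claim of Lemma 5, with $V=V_{\rm S}^{\perp s}$ and $c=a$, bounds $\Pr[d_r<\delta_r]$ by the third term.

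For the second choice, every vector in $V_{\rm R}\setminus V_{\rm S}$ has $\mathbf x\ne\mathbf 0$. So the second claim, with $V=V_{\rm R}$ and $c=a+k+s$, bounds $\Pr[d_t<\delta_t]$ by the middle term of (4). Both claims for $V=V_{\rm S}^{\perp s}$ bound $\Pr[d_r<\delta_r]$ by the other two terms.

In either case the probability of failure is less than one. □

## 4 Asymptotic form and comparison with earlier conditions

For $0\le w\le\epsilon\le1-1/q$ and $\gamma\ge0$, define

$$\nu(\epsilon,w)=w+(1-w)H\!\left(\frac{\epsilon-w}{1-w}\right),\qquad \Psi(\epsilon,\gamma)=\max_{0\le w\le\epsilon}\bigl[H(w)+\min\{\gamma,\nu(\epsilon,w)\}\bigr]. \tag{5}$$

Also put $\lambda=q/(q+1)$ and $\bar\gamma(\epsilon)=G(\epsilon)-H(\lambda\epsilon)$. We will see that $\Psi(\epsilon,\gamma)\le G(\epsilon)$, with strict inequality when $\gamma<\bar\gamma(\epsilon)$. Our main theorem replaces either occurrence of $G$ in (1) by $\Psi$.

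**Theorem 6** *Let $R>0$, $S\ge0$, $R+S<1$ and $\epsilon_t,\epsilon_r\in[0,1-1/q]$. Assume that*

$$G(\epsilon_t)<1+S\quad\text{and}\quad\Psi\bigl(\epsilon_r,\max\{0,H(\epsilon_t)-S\}\bigr)<1-R-S, \tag{6}$$

*or that*

$$\Psi\bigl(\epsilon_t,R+S+H(\epsilon_r)\bigr)<1+S\quad\text{and}\quad G(\epsilon_r)<1-R-S. \tag{7}$$

*Then for all sufficiently large $n$ there is an $(n,\lfloor nR\rfloor,\lfloor nS\rfloor)$-pair with $d_t>n\epsilon_t$ and $d_r>n\epsilon_r$.*

**Corollary 7** *For parameters in the ranges of Theorem 6, the following hold.*

1. *Theorem 6 applies whenever (1) holds. It applies with $S=0$ whenever (2) holds.*
2. *If $\epsilon_r<H(\epsilon_t)<\bar\gamma(\epsilon_r)$, then it applies with $S=0$ to every positive $R$ less than $R^*=1-\Psi(\epsilon_r,H(\epsilon_t))$, and*
$$R^*>\max\{1-G(\epsilon_r),\ 1-H(\epsilon_t)-H(\epsilon_r)\}.$$
3. *For every $0<R<1$, it applies with $S=0$ to a nonempty open set of $(\epsilon_t,\epsilon_r)$ on which (2) fails and (1) fails for every $S\ge0$.*
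4. *Let $\epsilon^*\in(0,1/2)$ solve $G(\epsilon^*)=1$. For every $0<R<\bar\gamma(\epsilon^*)$, it applies with $S=0$ to some $\epsilon_t>\epsilon^*$ and $\epsilon_r>0$.*

The proofs follow an example and a lemma.

**Example 8** Let $q=2$. The table compares the rate limits of (1), with the best $S$, and of (2) with rates guaranteed by (6) with $S=0$. The last column is rounded down and follows from the third claim of Lemma 9 with the listed $w$.

| $\epsilon_t$ | $\epsilon_r$ | by (1) | by (2) | $w$ | by Theorem 6 |
|---|---|---|---|---|---|
| 0.01 | 0.05 | 0.634 | 0.633 | 0.046 | 0.647 |
| 0.023 | 0.10 | 0.373 | 0.373 | 0.092 | 0.398 |
| 0.05 | 0.18 | 0.035 | 0.034 | 0.162 | 0.073 |
| 0.05 | 0.20 | none | none | 0.186 | 0.018 |

We also have $\epsilon^*\approx0.1893$ and $\bar\gamma(\epsilon^*)\approx0.4531$. Thus deterministic encoding can exceed the forbidden fraction of [15] at every rate below $0.453$, whereas (2) gives this only below $1-H(\epsilon^*)\approx0.300$. This last comparison concerns deterministic encoding only, because (1) with $S>0$ also allows $\epsilon_t>\epsilon^*$.

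**Lemma 9** *Let $0\le\epsilon\le1-1/q$ and $\gamma\ge0$.*

1. *$\Psi$ is continuous, and it is nondecreasing and 1-Lipschitz in $\gamma$.*
2. *$\Psi(\epsilon,\gamma)\le G(\epsilon)$, strictly if $\gamma<\bar\gamma(\epsilon)$. Also $\Psi(\epsilon,\gamma)\le H(\epsilon)+\gamma$, strictly if $\gamma>\epsilon$.*
3. *$\Psi(\epsilon,\gamma)\le H(w)+\max\{\gamma,\nu(\epsilon,w)\}$ for every $w\in[\lambda\epsilon,\epsilon]$.*
4. *$G(\epsilon)\le2H(\lambda\epsilon)$. If $\epsilon>0$, then $\epsilon<G(\epsilon)-H(\epsilon)<\bar\gamma(\epsilon)\le H(\lambda\epsilon)$.*

**Proof** Write $w=\theta\epsilon$ with $0\le\theta\le1$. The first claim follows because (5) becomes the maximum of a continuous function over a fixed compact interval. The other claims are trivial for $\epsilon=0$, so let $\epsilon>0$.

Computing the entropy of the distribution $(w,\epsilon-w,1-\epsilon)$ in two ways gives

$$H(w)+\nu(\epsilon,w)=H(\epsilon)+\epsilon\bigl(\theta+h_q(\theta)\bigr). \tag{8}$$

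The right side is strictly concave in $\theta$. Its maximum is attained only at $\theta=\lambda$ and equals $H(\epsilon)+\epsilon\log_q(q+1)=G(\epsilon)$.

Hence the bracket in (5) is at most $G(\epsilon)$, and equality requires $w=\lambda\epsilon$ and $\gamma\ge\nu(\epsilon,\lambda\epsilon)=\bar\gamma(\epsilon)$. Since $H$ is strictly increasing on $[0,1-1/q]$, the bracket is also at most $H(\epsilon)+\gamma$. Here equality requires $w=\epsilon$ and $\gamma\le\nu(\epsilon,\epsilon)=\epsilon$. This proves the second claim.

For the third claim, the bracket at any $w'\le w$ is at most $H(w)+\gamma$. At any $w'\ge w$ it is at most $H(w)+\nu(\epsilon,w)$, because (8) decreases for $\theta\ge\lambda$.

Finally, let $(x,z)\in\mathbf F_q^2$ be zero with probability $1-\epsilon$ and otherwise uniform among the nonzero pairs. Its entropy is $G(\epsilon)$, and each coordinate has entropy $H(\lambda\epsilon)$. Subadditivity gives $G(\epsilon)\le2H(\lambda\epsilon)$, that is, $\bar\gamma(\epsilon)\le H(\lambda\epsilon)$. The remaining inequalities follow from $\log_q(q+1)>1$ and $H(\lambda\epsilon)<H(\epsilon)$. □

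**Proof** (Theorem 6) Let $\delta=\lfloor n\epsilon\rfloor+1$. For $i=nw\le n\epsilon$ we have $\binom ni(q-1)^i\le q^{nH(w)}$. Since $(\epsilon-w)/(1-w)\le1-1/q$, we also have $B_i(\delta)\le q^{n\nu(\epsilon,w)}$. Therefore

$$N_0(\delta)\le q^{nH(\epsilon)},\qquad N(\delta,c)\le n\,q^{n\Psi(\epsilon,c/n)}\le n\,q^{nG(\epsilon)}. \tag{9}$$

Take $k=\lfloor nR\rfloor$, $s=\lfloor nS\rfloor$, $\delta_t=\lfloor n\epsilon_t\rfloor+1$ and $\delta_r=\lfloor n\epsilon_r\rfloor+1$.

Assume (7) and put $\alpha=H(\epsilon_r)$. Then $\alpha\le G(\epsilon_r)<1-R-S$. For small fixed $\eta>0$ and large $n$, the integer $a=\lceil n(\alpha+\eta)\rceil$ is at most $n-k-s$. By (9) and Lemma 9, the three terms of (4) are at most $qn\cdot q^{nx}$, where $x$ is respectively

$$-\eta,\qquad\Psi(\epsilon_t,R+S+\alpha)+\eta-1-S,\qquad G(\epsilon_r)-1+R+S.$$

All three are negative for small $\eta$, so (4) holds for large $n$.

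Assume (6) and put $\alpha=\max\{0,H(\epsilon_t)-S\}$. Suppose first that $\alpha\ge1-R-S$. Then $\Psi(\epsilon_r,\alpha)<\alpha$, so the minimum in (5) equals $\nu(\epsilon_r,w)$ for every $w$. By (8), $\Psi(\epsilon_r,\alpha)=G(\epsilon_r)$. Since $\Psi\le G$, condition (7) holds and we are done.

If $\alpha<1-R-S$, we can again take $a=\lceil n(\alpha+\eta)\rceil\le n-k-s$. The terms of (3) are at most $qn\cdot q^{nx}$, where $x$ is respectively

$$-\eta,\qquad G(\epsilon_t)-1-S,\qquad\Psi(\epsilon_r,\alpha)+\eta-1+R+S.$$

These are negative for small $\eta$, so (3) holds for large $n$. □

**Proof** (Corollary 7) Condition (1) implies (6) because $\Psi\le G$. Assume (2) and $S=0$. The bounds $G\le2H$ and $\Psi(\epsilon,\gamma)\le H(\epsilon)+\gamma$ give (6) if $\epsilon_t\le\epsilon_r$, and they give (7) otherwise. This proves the first claim.

For the second claim put $\gamma=H(\epsilon_t)$. The strict inequality is the second claim of Lemma 9. To verify (6), we still need $G(\epsilon_t)<1$. Taking $w=\lambda\epsilon_r$ in (5) and using $\gamma<\bar\gamma(\epsilon_r)\le H(\lambda\epsilon_r)$, we obtain

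$$G(\epsilon_t)\le2\gamma\le H(\lambda\epsilon_r)+\gamma\le\Psi(\epsilon_r,\gamma)<1-R.$$

For the third claim, note that $G(1/2)>1$, so some $\epsilon_0\in(0,1/2)$ solves $G(\epsilon_0)=1-R$. By the fourth claim of Lemma 9, we can choose $\epsilon_t\in(0,\epsilon_0)$ with

$$G(\epsilon_0)-H(\epsilon_0)<H(\epsilon_t)<\bar\gamma(\epsilon_0).$$

Then $G(\epsilon_t)<1$ and $\Psi(\epsilon_0,H(\epsilon_t))<1-R$. By continuity, (6) holds with $S=0$ for $\epsilon_r$ slightly larger than $\epsilon_0$. For such $\epsilon_r$, both $G(\epsilon_r)$ and $H(\epsilon_t)+H(\epsilon_r)$ exceed $1-R$. All these inequalities are strict, so they hold on an open set.

For the fourth claim, $\Psi(\epsilon^*,R)<G(\epsilon^*)=1$. By continuity, (7) holds with $S=0$ for $\epsilon_t$ slightly larger than $\epsilon^*$ and small $\epsilon_r>0$. □

**Remark 10** For $s=0$, $\min\{d_t,d_r\}=d_s(C_{\rm S}^{\perp s},C_{\rm S})$ is the minimum distance of the stabilizer code. A better exponent for $S=0$ and $\epsilon_t=\epsilon_r$ would therefore improve the asymptotic GV bound for quantum error correction itself. Theorem 6 does not do so.

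## 5 Information possessed by intermediate sets

In the schemes of [15,16], two reduced states on $A$ are either equal or orthogonal [15, Lemma 11], [16, Lemma 8]. Every intermediate set can thus distinguish some two secrets perfectly. We now remove this leakage up to an optimal threshold, with no loss in the secret size, the amount of randomness, or the exact thresholds given by (1). The encoded states are no longer stabilizer states.

**Theorem 11** *Let $R>0$, $S\ge0$ and $\epsilon_t,\epsilon_r\in[0,1-1/q]$. Assume either (a) that (1) holds, or (b) that $R=1$, $S=\epsilon_r=0$ and $G(\epsilon_t)<1$. For every $\eta>0$ there is $\xi>0$ such that, for all large $n$, some scheme with $k=\lfloor nR\rfloor$ secret symbols, $s=\lfloor nS\rfloor$ random symbols and 1-qudit shares has both of the following properties.*

1. *$A$ is forbidden if $|A|\le n\epsilon_t$, and qualified if $|A|\ge n(1-\epsilon_r)$.*
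2. *$A$ is $q^{-\xi n}$-forbidden if $|A|\le n\left(\frac{1+S}2-\eta\right)$, and $q^{-\xi n}$-qualified if $|A|\ge n\left(\frac{1+R+S}2+\eta\right)$.*

**Example 12** For $q=2$, case (b) encodes $n$ bits deterministically into $n$ qubits. For large $n$, any 18.9% of the participants are forbidden, and any 49.9% are forbidden up to an exponentially small error. This error cannot be removed by any scheme. Indeed, the $2^n$ encoded states must form an orthonormal basis, so each of them is maximally mixed on every forbidden set. By Rains' shadow bound [18], a pure state of $n$ qubits can be maximally mixed on all sets of size $t$ only if $t\le n/3+2$.

Small errors were used to obtain optimal thresholds with binary classical shares by Lin et al. [13]. We follow the idea of Cramer et al. [6] of composing a list-decodable code with an algebraic manipulation detection code [7]. Superpositions of such codewords appear in [3]. Bergamaschi [2] applied this approach to quantum secrets, where the privacy threshold is $(1-R)/2$. It is also known that Haar-random states are almost maximally mixed on every set of a fixed fraction below one half [10,11]. What Theorem 11 adds is that, for classical secrets and fixed $q$, the exact and the optimal approximate thresholds hold in one scheme, even when $k=n$.

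### 5.1 Inner encoding

Let $\chi$ be the canonical additive character of $\mathbf F_q$, and define the Pauli operator $W(\mathbf x|\mathbf z)$ by $W(\mathbf x|\mathbf z)|\mathbf v\rangle=\chi(\langle\mathbf z,\mathbf v\rangle)|\mathbf v+\mathbf x\rangle$.

Fix $0<\beta<1/2$, put $b=\lfloor\beta n\rfloor$, and identify $K=\mathbf F_{q^b}$ with $\mathbf F_q^b$ linearly. Let $j=\lceil k/b\rceil$, $e_i=ip+1$ and $D=2jp+1$. These numbers stay bounded as $n$ grows. We define maps $f_{\mathbf m}:K\to\mathbf F_q^\ell$ and phases $\omega_{\mathbf m}(u)$ as follows.

In case (a), pad $\mathbf m$ with zeros to $(m_1,\dots,m_j)\in K^j$. Put $\ell=(j+2)b\le k+3b$, $\omega_{\mathbf m}(u)=1$ and

$$f_{\mathbf m}(u)=\Bigl(u,\ m_1+u^{e_1},\ \dots,\ m_j+u^{e_j},\ u^D+\sum_{i=1}^jm_iu^i\Bigr).$$

In case (b), write $\mathbf m=(\mathbf y,\mathbf v)\in\mathbf F_q^b\times\mathbf F_q^{n-b}$. Let $\phi(u)$ consist of the first $n-b$ coordinates over $\mathbf F_q$ of $(u^{e_1},\dots,u^{e_j})$. Put $\ell=n$, $\omega_{\mathbf m}(u)=\chi(\langle\mathbf y,u\rangle)$ and $f_{\mathbf m}(u)=(u,\mathbf v+\phi(u))$.

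In both cases let

$$|\psi_{\mathbf m}\rangle=q^{-b/2}\sum_{u\in K}\omega_{\mathbf m}(u)|f_{\mathbf m}(u)\rangle.$$

In case (a), the word $f_{\mathbf m}(u)$ determines $u$ and $\mathbf m$. In case (b), different $\mathbf v$ give disjoint supports and different $\mathbf y$ give orthogonal characters. So the states $|\psi_{\mathbf m}\rangle$ are orthonormal.

**Lemma 13**

1. *The set $\Delta$ of differences $f_{\mathbf m}(u')-f_{\mathbf m}(u)$, over all $\mathbf m,u,u'$, has at most $q^{3b}$ elements.*
2. *Fix $\mathbf m$ and $\mathbf d\ne\mathbf 0$. At most $D$ values of $u$ satisfy $f_{\mathbf m}(u)+\mathbf d=f_{\mathbf m}(u')$ for some $u'$. In case (a), at most $D$ values of $u$ satisfy $f_{\mathbf m}(u)+\mathbf d=f_{\mathbf m'}(u')$ for some $\mathbf m'$ and $u'$.*
3. *If $(\mathbf d|\mathbf z)\neq\mathbf 0$, then $|\langle\psi_{\mathbf m}|W(\mathbf d|\mathbf z)|\psi_{\mathbf m}\rangle|\le Dq^{-b/2}$.*

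**Proof** A difference is determined by $u$, $u'$ and, in case (a), its last block. This gives the first claim.

For the second claim, let $d_0,d_1,\dots$ be the blocks of $\mathbf d$. Necessarily $u'=u+d_0$. In case (a) we also need $m_i'=m_i+d_i+u^{e_i}-(u+d_0)^{e_i}$, which has degree at most $ip$ in $u$. The last block then gives the polynomial equation

$$(u+d_0)^D-u^D+\sum_{i=1}^j\bigl(m_i'(u+d_0)^i-m_iu^i\bigr)-d_{j+1}=0.$$

If $d_0\ne0$, its leading term is $d_0u^{D-1}$, because $D\equiv1\pmod p$ and $jp+j<D-1$. If $d_0=0$, its left side is the nonzero polynomial $\sum_{i=1}^jd_iu^i-d_{j+1}$. Either way there are at most $D$ solutions. In case (b), $d_0=0$ would force $\mathbf d=\mathbf 0$. For $d_0\ne0$, the equation $(u+d_0)^{p+1}-u^{p+1}=d_1$ has degree $p\le D$.

For the third claim, if $\mathbf d\ne\mathbf 0$, the inner product has at most $D$ nonzero terms, each of modulus $q^{-b}$. If $\mathbf d=\mathbf 0$, it equals $q^{-b}\sum_u\chi(\langle\mathbf z,f_{\mathbf m}(u)\rangle)$. Every linear form on $K$ has the form $x\mapsto\mathrm{Tr}_{K/\mathbf F_q}(\mu x)$. Hence $\langle\mathbf z,f_{\mathbf m}(u)\rangle=\mathrm{Tr}_{K/\mathbf F_q}P(u)$ for a polynomial $P$ over $K$ whose degree is one of $1,e_1,\dots,e_j,D$. These degrees are prime to $p$. Weil's bound [12, Theorem 5.38] states that such a character sum has modulus at most $(\deg P-1)q^{b/2}$. □

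### 5.2 Outer encoding

**Lemma 14** *Fix $\kappa$, $\tau$ and $\epsilon\in[0,1-1/q]$ with $G(\epsilon)<\kappa$ and $2\tau<\kappa$, and put $J=\lceil2/(\kappa-2\tau)\rceil$. Let $T\subseteq\mathbf F_q^{2n}$ be any set with $|T|\le q^{n(2-\kappa)}$, and let $g$ be uniform in the whole symplectic group. With probability tending to one as $n\to\infty$, $gT$ has no nonzero vector of weight at most $n\epsilon$, and $|gT\cap\mathbf F_q^A|\le q^J$ for all $A$ with $|A|\le n\tau$.*

**Proof** By Witt's theorem [1, Chapter 7], $g$ maps a linearly independent tuple to a uniformly random independent tuple with the same symplectic inner products. For single vectors, this bounds the failure probability of the first property by $|T|q^{nG(\epsilon)}/(q^{2n}-1)$, which tends to zero.

For $n\ge J$, an independent $J$-tuple has at least $\prod_{i=0}^{J-1}(q^{2n-i}-q^i)\ge q^{(2n-J)J}$ possible images. If the second property fails, then $g$ maps some $J$ independent vectors of $T$ into some $\mathbf F_q^A$ with $|A|\le n\tau$. The probability of this is at most

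$$2^n|T|^Jq^{2n\tau J}q^{-(2n-J)J}\le2^nq^{J^2-2n},$$

which also tends to zero. □

**Proof** (Theorem 11) Choose $\beta$ so that $4\beta$ is less than $2\eta$ and $1+S-G(\epsilon_t)$, and in case (a) also less than $1-R-S-G(\epsilon_r)$. Then $\ell+s\le n$. Split the $n$ qudits into blocks of lengths $n-\ell-s$, $\ell$ and $s$, and put

$$\sigma_{\mathbf m}=|\mathbf 0\rangle\langle\mathbf 0|\otimes|\psi_{\mathbf m}\rangle\langle\psi_{\mathbf m}|\otimes q^{-s}I.$$

The last factor is prepared from $s$ random symbols. With the same blocks, and with $\mathbf z_0,\mathbf z_1$ arbitrary, define

$$T=\{(\mathbf 0,\mathbf d,\mathbf 0|\mathbf z_0,\mathbf z_1,\mathbf 0):\mathbf d\in\Delta\},\quad V_0=\{(\mathbf 0|\mathbf z_0,\mathbf 0,\mathbf 0)\},\quad V_1=\{(\mathbf 0|\mathbf z_0,\mathbf z_1,\mathbf 0)\}.$$

We have $|T|\le q^{n-s+3b}$ and $|V_0^{\perp s}|=q^{n+\ell+s}$. Apply Lemma 14 to $T$ with $\kappa=1+S-4\beta$, $\epsilon=\epsilon_t$ and $\tau=(1+S)/2-\eta$. In case (a), apply it also to $V_0^{\perp s}$ with $\kappa=1-R-S-4\beta$, $\epsilon=\epsilon_r$ and $\tau=(1-R-S)/2-\eta$. Both applications have the same $J$. For large $n$, fix $g$ satisfying all the conclusions.

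Let $U_g$ be a Clifford unitary such that $U_gW(\mathbf e)U_g^\dagger$ equals $W(g\mathbf e)$ up to a phase for every $\mathbf e$. Our scheme is $\rho(\mathbf m)=U_g\sigma_{\mathbf m}U_g^\dagger$.

*Forbidden sets.* Let $W_A(\mathbf e)$ be the restriction of $W(\mathbf e)$ to $A$. Expansion in the Pauli basis gives

$$\rho_A(\mathbf m)=\sum_{\mathbf e\in\mathbf F_q^A}\mathrm{Tr}\bigl(\rho(\mathbf m)W(\mathbf e)\bigr)\,q^{-|A|}W_A(\mathbf e)^\dagger,$$

and each $q^{-|A|}W_A(\mathbf e)^\dagger$ has trace norm one. Up to a phase independent of $\mathbf m$, the coefficient of $\mathbf e$ is $\mathrm{Tr}(\sigma_{\mathbf m}W(g^{-1}\mathbf e))$. It vanishes for $\mathbf e\notin gT$ and is independent of $\mathbf m$ for $\mathbf e\in gV_0$. For all other $\mathbf e$, its modulus is at most $Dq^{-b/2}$ by Lemma 13.

If $|A|\le n\epsilon_t$, only $\mathbf e=\mathbf 0$ contributes, so $A$ is forbidden. If $|A|\le n((1+S)/2-\eta)$, at most $q^J$ terms contribute, so $A$ is $2Dq^{J-b/2}$-forbidden.

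*Qualified sets.* In case (b) only the full set is concerned, and it is qualified by orthonormality. In case (a), let

$$Y=\{\mathbf z_1\in\mathbf F_q^\ell:g(\mathbf 0|\mathbf z_0,\mathbf z_1,\mathbf 0)\in\mathbf F_q^A\text{ for some }\mathbf z_0\}.$$

Then $\dim Y=\dim(gV_1\cap\mathbf F_q^A)-\dim(gV_0\cap\mathbf F_q^A)$. For any subspace $V$, the identity $(V\cap\mathbf F_q^A)^{\perp s}=V^{\perp s}+\mathbf F_q^{\overline A}$ gives

$$\dim(V\cap\mathbf F_q^A)=\dim V-2|\overline A|+\dim(V^{\perp s}\cap\mathbf F_q^{\overline A}).$$

Applying this to $gV_1$ and $gV_0$, whose dimensions differ by $\ell$, we obtain

$$|Y^\perp|\le|gV_0^{\perp s}\cap\mathbf F_q^{\overline A}|. \tag{10}$$

The operators $U_gW(\mathbf e)U_g^\dagger$ with $\mathbf e\in V_1$ and $g\mathbf e\in\mathbf F_q^A$ commute and act only on $A$. Each $W(\mathbf e)$ is diagonal. Measuring these operators therefore yields the character $\mathbf z_1\mapsto\chi(\langle\mathbf z_1,f_{\mathbf m}(u)\rangle)$ of $Y$, for a uniformly random $u$. Since $Y$ is $\mathbf F_q$-linear, this determines the coset $f_{\mathbf m}(u)+Y^\perp$.

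The participants recover $\mathbf m$ unless this coset contains a second word of the form $f_{\mathbf m'}(u')$. By Lemma 13, that happens with probability at most $(|Y^\perp|-1)Dq^{-b}$. By (10), this probability is zero if $|\overline A|\le n\epsilon_r$. It is at most $Dq^{J-b}$ if $|\overline A|\le n((1-R-S)/2-\eta)$.

Since $D$ and $J$ are bounded, $\xi=\beta/3$ works for large $n$. □

**Remark 15** The gap between the two approximate thresholds is optimal as $\eta\to0$, by the entropic form of the superdense coding bound in [9]. Suppose that $k=\lfloor nR\rfloor$, that all sets of size $t$ are $\zeta$-forbidden, and that all sets of size $r$ are $\zeta$-qualified, with $\zeta\to0$. Then $t<r$ for large $n$. Take $A\subset A'$ of these sizes and a uniform secret, and measure Holevo information in base $q$.

Fannes' inequality gives $I(\mathbf m;A)=o(n)$. Holevo's bound and Fano's inequality give $I(\mathbf m;A')\ge k-o(n)$; see [17] for these inequalities. Adding a qudit changes the entropy of any state by at most one, so $I(\mathbf m;A')-I(\mathbf m;A)\le2(r-t)$. Hence $r-t\ge nR/2-o(n)$.

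## 6 Conclusion

We have shown that uniformly random stabilizers do not give the best exponent for sharing classical secrets. An ensemble lying between CSS codes and general stabilizer codes recovers both earlier GV conditions. For every $q$ and every rate $0<R<1$, it goes strictly beyond both on an open set of unbalanced thresholds. We have also shown that the exact thresholds of the earlier stabilizer condition are compatible with asymptotically optimal approximate ones for non-adaptively chosen sets. Two questions are left open here for qubits: whether the exponent can be improved when $\epsilon_t=\epsilon_r$, and whether a fraction larger than $\epsilon^*\approx0.1893$ can be made exactly forbidden when $k=n$.
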